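# Sharp interior uniform rates for power series regression on a scalar regressor with arbitrary tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the uniform convergence rate of ordinary polynomial regression on a scalar regressor. The error is measured on a compact part of an open interval on which the regressor has a Dini continuous density that is bounded away from zero. Elsewhere the distribution is arbitrary, and it need not have any moments. The regression function must have smoothness $s$ on the whole line, including at infinity; polynomial growth is allowed if the regressor has matching moments. The errors must have more than $2+1/s$ bounded conditional moments. With a degree computed from the regressors, the estimator attains Stone's optimal rate multiplied by $(\log n)^{1/(2s+1)}$. For normal errors, no degree gives a smaller order of worst-case risk conditional on the regressors. An average of power series estimators attains Stone's rate itself, and for this the density need only be bounded above and away from zero on the interval.

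JEL classification codes: C14; C21.

Keywords and phrases: series estimation, uniform convergence, unbounded regressors, heavy tails, orthogonal polynomials.

## 1 Introduction

De Jong (2002), sharpening Newey (1997), reduced the uniform rate of a series estimator to the size of one term: the gap between the population least squares approximation and the best uniform approximation. He asked whether any series attains the optimal rate of Stone (1982), or whether this gap always matters. For splines, partitioning estimators and wavelets the optimal rate is attained; see Huang (2003), Cattaneo and Farrell (2013), Belloni et al. (2015) and Chen and Christensen (2015). For power series on a cube, Peng (2026) shows that least squares is suboptimal over the whole support, and that a Sobolev penalty repairs this.

Standard series theory compares the sample second moment matrix with its expectation. For power series this leads to a compactly supported regressor and to the condition $K^2\log K/n\to0$ on the number of terms (Belloni et al., 2015; see also Cohen et al., 2013). Hansen (2014) replaces boundedness by moment conditions on the series terms. The difficulty with unbounded regressors is real. For a lognormal regressor the population approximation need not converge to the regression function, and for a Cauchy regressor it does not exist.

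This paper dispenses with the population approximation. For a scalar regressor whose distribution is regular only near the interval of interest, and a regression function that is smooth on the whole line in the sense of Assumption 4, we find the exact uniform rate of the power series estimator on that interval. It misses Stone's rate by a fractional power of $\log n$, whatever the tails of the regressor, and averaging over degrees removes the loss. The main tool is one statistic, obtained from an auxiliary regression, that controls both the variance and the approximation error in the sample.

The closest work on orthogonal polynomials is Eichinger et al. (2021). They obtain the local scaling limit of the projection kernel from local assumptions, for a fixed measure that is determined by its moments. We need bounds at all distances, for empirical measures whose limit may have no moments. Our proofs borrow the kernel formula of de Branges (1968), the logarithmic integral of M. Riesz (see Koosis, 1988), the comparison method of Korous (see Szegő, 1975, Theorem 7.1.3), and the summability argument of Freud (1971, Chapter IV). Local Bernstein inequalities related to (16) below are developed by Tao (2026).

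## 2 Definitions and main results

Let $y_j=g_0(x_j)+\varepsilon_j$, $j=1,\dots,n$, where $x_j$ is scalar with distribution $F$. Put $p^K(x)=(1,x,\dots,x^{K-1})'$, $P=[p^K(x_1),\dots,p^K(x_n)]'$ and $Y=(y_1,\dots,y_n)'$. The power series estimator is $\hat g_K(x)=p^K(x)'(P'P)^{-1}P'Y$. No observation is trimmed, transformed or weighted.

Fix a bounded open interval $I$ and a compact interval $J\subset I$ of positive length. For an integer $d\ge0$, let $|g|_{d,J}=\max_{\lambda\le d}\sup_{x\in J}|g^{(\lambda)}(x)|$. We write $\mu$ for the empirical distribution of the $x_j$, $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$, and $E_X$ for expectation given all the $x_j$.

For $s>0$ and an integer $\ell\ge0$, let $\|g\|_{s,\ell}$ be the Hölder norm of order $s$, on the circle, of

$$\theta\mapsto g(\tan(\theta/2))\cos^{2\ell}(\theta/2).$$

For integer $s$ this norm involves the Lipschitz constant of the derivative of order $s-1$. Let $M_\ell=\|(1+x^2)^\ell\|_\mu$.

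**Assumption 1** *The $(y_j,x_j)$ are i.i.d., $E(\varepsilon_j|x_j)=0$, and $E(|\varepsilon_j|^q|x_j)$ is bounded for some $q>2$.*

**Assumption 2** *On $I$, $F$ has a density $f$ that is bounded and bounded away from zero.*

**Assumption 3** *The modulus of continuity $\omega$ of $f$ on $I$ satisfies $\int_0^1\omega(v)v^{-1}dv<\infty$.*

**Assumption 4** *For some $s>d$ and some integer $\ell\ge0$, $\|g_0\|_{s,\ell}<\infty$ and $Ex_j^{4\ell}<\infty$.*

Assumption 2 is the local design condition of Stone (1982). If $x_j$ has moments of all orders, Assumption 4 holds whenever $g_0$ and its first $\lceil s\rceil$ derivatives are continuous and of polynomial growth. With $\ell=0$ no moment is needed, but $g_0$ must then be a smooth function of $1/x$ near infinity, as $e^{-x^2}$ and $x/(1+x^2)$ are. Adding a polynomial of degree less than $K$ to $g_0$ does not change the estimation error.

The number of terms does not determine the amount of smoothing, since many terms may be spent on fitting remote observations. Instead, regress $1/(x_j-\mathrm i)$ on $p^K(x_j)$, where $\mathrm i^2=-1$, and define the *effective number of terms* $t_K$ by

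$$\rho_K=\min_{\beta\in\mathbb C^K}\big\|(x-\mathrm i)^{-1}-p^K(x)'\beta\big\|_\mu,\qquad t_K=1-\log\rho_K. \tag{1}$$

Then $1\le t_1\le t_2\le\cdots$. Let $K(\tau)$ be the smallest $K\ge1$ with $t_K\ge\tau$.

Below, $\mathcal A_n$ is the event (11). It depends only on the regressors and has probability at least $1-1/n$. All statements are for $n\ge n_0$. The number $n_0$ and the positive constants $c,c_0,C$ depend only on $I,J,s,d,\ell,q$ and the bounds in those of Assumptions 1–3 that are imposed. They do not depend on $F$ outside $I$.

**Proposition 1** *Under Assumption 2, on $\mathcal A_n$, we have $t_1\le C$, and for all $K$ with $t_K\le c_0n/\log n$ and all $x\in J$,*

$$c\,t_K\le n\,p^K(x)'(P'P)^{-1}p^K(x)\le C\,t_K,\qquad t_{K+1}\le t_K+C. \tag{2}$$

*In particular, $\tau\le t_{K(\tau)}\le\tau+C$ for $1\le\tau\le c_0n/\log n$.*

So $t_K/n$ has the order of the leverage on $J$, and every order in this range can be reached by a choice of $K$. Define

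$$L(t)=1+\log t,\qquad v_n(t)=(tL(t)/n)^{1/2}+n^{1/q-1}\,tL(t). \tag{3}$$

**Theorem 1** *Under Assumptions 1–4, on $\mathcal A_n$, for all $K$ with $t=t_K\le c_0n/(\log n)^3$,*

$$E_X|\hat g_K-g_0|_{d,J}\le C\,t^d\big\{\|g_0\|_{s,\ell}M_\ell\,t^{-s}L(t)+v_n(t)\big\}. \tag{4}$$

*If $q>2+1/s$ and $K=K(\tau_n)$ with $\tau_n=(n\log n)^{1/(2s+1)}$, then $|\hat g_K-g_0|_{d,J}=O_P(b_n)$, where*

$$b_n=(\log n/n)^{(s-d)/(2s+1)}\,(\log n)^{(2d+1)/(2s+1)}. \tag{5}$$

The first factor in (5) is Stone's rate. The second factor is needed for every design that satisfies the assumptions.

**Theorem 2** *Let Assumptions 2 and 3 hold, let $s>d$, and let the $\varepsilon_j$ be independent standard normal variables, independent of the i.i.d. regressors. On $\mathcal A_n$, for every $K$ for which $P'P$ is invertible,*

$$\sup_{\|g_0\|_{s,0}\le1}E_X|\hat g_K-g_0|_{d,J}\ge c\,b_n. \tag{6}$$

For a positive integer $\tau$, consider the average

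$$\bar g_\tau=\tau^{-1}\sum_{m=\tau+1}^{2\tau}\hat g_{K(m)}. \tag{7}$$

**Theorem 3** *Under Assumptions 1, 2 and 4, on $\mathcal A_n$, for $1\le\tau\le c_0n/\log n$,*

$$E_X|\bar g_\tau-g_0|_{d,J}\le C\,\tau^d\big\{\|g_0\|_{s,\ell}M_\ell\,\tau^{-s}+v_n(\tau)\big\}. \tag{8}$$

*If $q>2+1/s$ and $\tau\asymp(n/\log n)^{1/(2s+1)}$, then $|\bar g_\tau-g_0|_{d,J}=O_P((\log n/n)^{(s-d)/(2s+1)})$.*

Theorem 3 does not require continuity of $f$. In Theorem 1, Assumption 3 serves to bound an orthogonal polynomial, and two-sided bounds on a weight do not in general suffice for such a bound (Denisov, 2016).

The results concern one regressor and say nothing at the boundary of its support. Theorem 2 bounds the risk conditional on the regressors, and it does not cover degrees chosen with the help of the responses.

## 3 A nonrandom number of terms

Let $a_n=\max(1,|x_1|,\dots,|x_n|)$. Under Assumption 2, on $\mathcal A_n$ and for $K\le cn/\log n$,

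$$K/(2a_n)\le t_K\le CK. \tag{9}$$

**Theorem 4** *Under Assumptions 1–4, if $K$ is nonrandom and $K(\log n)^3/n\to0$, then*

$$|\hat g_K-g_0|_{d,J}=O_P\big((a_n/K)^{s-d}L(K)+K^dv_n(K)\big). \tag{10}$$

Suppose that $q>2+1/s$. For a bounded regressor, $K\asymp\tau_n$ gives the rate $b_n$. If all moments of the regressor are finite, then $a_n=o_P(n^\eta)$ for every $\eta>0$. The usual choice $K\asymp n^{1/(2s+1)}$ then gives Stone's rate up to a factor $n^\eta$, and for a normal regressor up to a power of $\log n$.

For comparison, Theorem 3 of de Jong (2002) gives $K^{1-s}+K(\log n/n)^{1/2}$ for $d=0$. That bound covers the whole support, but it requires the support to be compact and $K^3/n\to0$.

## 4 Consistency without global smoothness

For consistency, $g_0$ need not be smooth outside $I$.

**Theorem 5** *Let Assumptions 1–3 hold, let $Eg_0(x_j)^2<\infty$, and let $g_0$ be Hölder continuous of some positive order on $I$. Suppose that $K$ depends only on the regressors, that $t_K\to\infty$ in probability, and that $t_K=O_P(n^\kappa)$ for some $\kappa<1-1/q$. Then $|\hat g_K-g_0|_{0,J}\to0$ in probability.*

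Stieltjes' classical example shows that the population approximation can be irrelevant. Let $\log x_j$ be standard normal and $g_0(x)=\sin(2\pi\log x)$. Then $Ex_j^mg_0(x_j)=0$ for every integer $m\ge0$. The population least squares approximation, which is $p^K(x)'\tilde\beta$ in de Jong's notation, is therefore zero for every $K$. Nevertheless, under Assumption 1, (9) and Theorem 5 show that $\hat g_K$ with $K\asymp n^{1/2}$ is uniformly consistent for $g_0$ on every compact subset of $(0,\infty)$.

## 5 Mathematical proofs

Let $\mathcal A_n$ be the event that

$$|\mu(B)-F(B)|\le C\big\{(|B|\log n/n)^{1/2}+\log n/n\big\}\quad\text{for all intervals }B\subset I, \tag{11}$$

where $|B|$ is the length of $B$. For a suitable $C$ it has probability at least $1-1/n$. To see this, apply Bernstein's inequality and a union bound to the intervals with endpoints on a grid of mesh $|I|/n$, and bracket the other intervals.

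We work on $\mathcal A_n$. If $\delta$ is a large multiple of $\log n/n$, then $c|B|\le\mu(B)\le C|B|$ for all intervals $B\subset I$ with $|B|\ge\delta$. Call a measure *regular* if it satisfies such bounds for $|B|\ge3\delta$.

Let $d\nu=d\mu/(1+x^2)$, let $\mathcal P_K$ be the complex polynomials of degree at most $K$, and let $h^\#(z)=\overline{h(\bar z)}$. Let $\Pi$ be the projection onto $\mathcal P_{K-1}$ in $L_2(\mu)$, and let $k$ be its reproducing kernel. From now on $y$ is a real variable, so that $k(x,y)=n\,p^K(x)'(P'P)^{-1}p^K(y)$. Let $N$ be the reproducing kernel of $\mathcal P_K$ in $L_2(\nu)$. Put

$$\zeta(z)=\frac{z-\mathrm i}{z+\mathrm i},\qquad\Gamma=\{z:|\zeta(z)|=1/2\},\qquad\Omega=\{z:\operatorname{Re}z\in I,\ |\operatorname{Im}z|<1/4\}.$$

The notation $J\Subset J'$ means that $J'\subset I$ is a compact interval with $J$ in its interior. Since $J$ is arbitrary, every estimate may also be used on such larger intervals.

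Write $t=t_K$ and $\rho=\rho_K$. We assume throughout that $t\delta$ is below a small constant, which is decreased finitely many times. Since $\rho>0$, $\mu$ has more than $K$ support points. Define $H=H_K\in\mathcal P_K$ by

$$H(x)=\rho^{-1}(x-\mathrm i)\big\{(x-\mathrm i)^{-1}-\Pi[(\cdot-\mathrm i)^{-1}](x)\big\}.$$

Then $H(\mathrm i)=1/\rho$ and $\|H\|_\nu=1$. Also $\rho=\min\{\|h\|_\nu:h\in\mathcal P_K,\ h(\mathrm i)=1\}$.

**Lemma 1** *(a) For $h\in\mathcal P_K$, complex $z,w$ and real $x\ne y$,*

$$\int h\overline H\,d\nu=\rho\,h(\mathrm i), \tag{12}$$

$$N(z,w)=(z-\mathrm i)(\bar w+\mathrm i)k(z,w)+H(z)\overline{H(w)}, \tag{13}$$

$$k(x,y)=\frac{\operatorname{Im}\big(H(x)\overline{H(y)}\big)}{y-x},\qquad k(x,x)=\operatorname{Im}\big(H(x)\overline{H'(x)}\big). \tag{14}$$

*These identities hold for any finite, compactly supported measure with more than $K$ support points in place of $\mu$.*

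*(b) On any fixed disc, $|h(z)|\le e^{Ct}\|h\|_\nu$ for all $h\in\mathcal P_K$. On $\Gamma$, $|H|\ge ce^{t/3}$.*

**Proof of Lemma 1:**

Multiplication by $x-\mathrm i$ is an isometry from $L_2(\mu)$ to $L_2(\nu)$. Hence $\mathcal P_K$ is the orthogonal sum of $(x-\mathrm i)\mathcal P_{K-1}$ and $\mathbb CH$, which gives (12) and (13). By conjugation, $\mathcal P_K$ is also the orthogonal sum of $(x+\mathrm i)\mathcal P_{K-1}$ and $\mathbb CH^\#$. Equating the two resulting expressions for $N$ gives

$$-2\mathrm i(z-\bar w)\,k(z,w)=H(z)\overline{H(w)}-H^\#(z)\overline{H^\#(w)},$$

and (14) follows.

This identity shows that $H$ has degree $K$. Since $k(z,z)>0$, it also shows that $H$ has no zero in the closed upper half-plane. For $p\in\mathcal P_{K-1}$ and $\operatorname{Im}w>0$, the residue theorem now gives

$$\frac1\pi\int\frac{p(x)\overline{k(x,w)}}{|H(x)|^2}\,dx=\frac1{2\pi\mathrm i}\int\frac{p(x)}{x-w}\Big(\frac{H(w)}{H(x)}-\frac{H^\#(w)}{H^\#(x)}\Big)dx=p(w).$$

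These $k(\cdot,w)$ span $\mathcal P_{K-1}$, so

$$\pi^{-1}\int|p/H|^2dx=\|p\|_\mu^2,\qquad p\in\mathcal P_{K-1}. \tag{15}$$

Let $d\gamma=dx/(\pi(1+x^2))$. Poisson's formula gives $\int\log|H|\,d\gamma=\log H(\mathrm i)=t-1$. Since $\log^+a\le a^2/2$, (15) gives $\int\log^+|p/H|\,d\gamma\le1/2$ whenever $\|p\|_\mu\le1$. Using this first for $p=1$ and then for general such $p$, we obtain

$$\int\log^-|H|\,d\gamma\le\tfrac12,\qquad t-1\le\int\log^+|H|\,d\gamma\le t-\tfrac12,\qquad\int\log^+|p|\,d\gamma\le t.$$

At points of $\Gamma$ the Poisson kernel has density between $1/3$ and $3$ with respect to $\gamma$. Hence $\log|H|\ge(t-1)/3-3/2$ on $\Gamma$.

For any polynomial $h$ and nonreal $z$,

$$\log|h(z)|\le\frac1\pi\int\frac{|\operatorname{Im}z|}{|x-z|^2}\log^+|h(x)|\,dx.$$

Average this over a unit disc centered at a point $z_0$ of the fixed disc. The averaged kernel is at most $C/(1+x^2)$, and $\log|h|$ is subharmonic. So $\log|h(z_0)|\le C\int\log^+|h|\,d\gamma$, and $H$ and $p$ above are bounded by $e^{Ct}$. Finally, any $h\in\mathcal P_K$ with $\|h\|_\nu\le1$ equals $(x-\mathrm i)p+aH$ with $\|p\|_\mu\le1$ and $|a|\le1$. ∎

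**Lemma 2** *Let $J\Subset J'$ and $T\ge1$, and let $\Phi$ be analytic on $\Omega$ with $|\Phi|\le e^T$. Then*

$$|\Phi|_{d,J}\le CT^d\big(|\Phi|_{0,J'}+e^{-T}\big). \tag{16}$$

*If $\sigma$ is regular and $T\delta$ is small enough, then for $x\in J$,*

$$|\Phi(x)|^2+T^{-2}|\Phi'(x)|^2\le CT\int_{J'}\frac{|\Phi(y)|^2\,d\sigma(y)}{1+T^2(x-y)^2}+Ce^{-2T}. \tag{17}$$

**Proof of Lemma 2:**

Choose $r<1/4$ such that $J'$ contains the $2r$-neighborhood of $J$. Let $x$ be within $3r/2$ of $J$, and let $M\ge\max(|\Phi|_{0,J'},e^{-T})$. Apply the two-constants theorem in the two half-discs of radius $r/2$ centered at $x$. For $|z-x|\le r/4$, the harmonic measure of the arc is at most $C|\operatorname{Im}z|$, so $|\Phi(z)|\le Me^{CT|\operatorname{Im}z|}$. Cauchy's estimate with radius $r/(4T)$ gives $|\Phi^{(\lambda)}(x)|\le CT^\lambda M$. This proves (16).

For (17), fix $x\in J$ and put

$$\Psi(z)=\Phi(z)\,\frac{\sin T(z-x)}{T(z-x)}\,e^{-2T(z-x)^2/r^2},\qquad M=\max\big(\sup_I|\Psi|,\,e^{-T}\big).$$

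Then $|\Psi|\le e^{CT}$ on $\Omega$, so the first paragraph gives $|\Psi'|\le CTM$ at real points within $3r/2$ of $x$. Since $\Psi(x)=\Phi(x)$ and $\Psi'(x)=\Phi'(x)$, the left side of (17) is at most $CM^2$.

If $M=e^{-T}$, we are done. Otherwise the supremum is attained within $r$ of $x$, because $|\Psi|\le e^{-T}$ on the rest of $I$. Then $|\Psi|\ge M/2$ on a subinterval of $J'$ of length $c/T\ge3\delta$. Hence $M^2\le CT\int_{J'}|\Psi|^2d\sigma$, which gives (17). ∎

By Lemma 1(b), Lemma 2 applies to $h/\|h\|_\nu$ for $h\in\mathcal P_K$, with $T$ any sufficiently large fixed multiple of $t$. For each fixed order $d$, it follows that

$$|h|_{d,J}\le Ct^d\big(|h|_{0,J'}+\|h\|_\nu\big),\qquad|h|_{d,J}\le Ct^{d+1/2}\|h\|_\nu. \tag{18}$$

Integrating (17) against a second regular measure $\sigma_1$ gives

$$\int_J\big(|h|^2+T^{-2}|h'|^2\big)d\sigma_1\le C\int_{J'}|h|^2d\sigma+Ce^{-2T}\|h\|_\nu^2, \tag{19}$$

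where $C$ does not depend on the multiple.

The next lemma shows that, in the sample, the polynomials nearly contain a trigonometric series in $2\arctan x$ whose length has order $t$.

**Lemma 3** *Let $K>2\ell$ and $R(x)=(1+x^2)^\ell\sum_{|m|\le t/4}\alpha_m\zeta(x)^m$, with $|\alpha_m|\le1$. Then $|R-\Pi R|_{d,J}\le Ce^{-t/8}$.*

**Proof of Lemma 3:**

For $z\in\Gamma$, the function $(1-H(x)/H(z))/(x-z)$ belongs to $\mathcal P_{K-1}$. Its distance from $(x-z)^{-1}$ in $L_2(\mu)$ is

$$|H(z)|^{-1}\,\|H(x)/(x-z)\|_\mu\le Ce^{-t/3}.$$

By conjugation, $(x-z)^{-1}$ is equally close to $\mathcal P_{K-1}$ for $z$ on the reflected circle $\overline\Gamma$.

The circles $\Gamma$ and $\overline\Gamma$ enclose the poles $\pm\mathrm i$ of $R$, and $|R|\le C2^{t/4}$ on them. By partial fractions, $R$ is a polynomial of degree at most $2\ell$ plus

$$R_0(x)=\frac1{2\pi\mathrm i}\oint_{\Gamma\cup\overline\Gamma}\frac{R(z)}{x-z}\,dz.$$

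Therefore $\Phi=R-\Pi R=R_0-\Pi R_0$ satisfies $\|\Phi\|_\mu\le C2^{t/4}e^{-t/3}\le Ce^{-t/7}$.

The circles lie in $|\operatorname{Im}z|\ge1/3$, so $|R_0|\le C2^{t/4}$ on $\Omega\cup\mathbb R$. By Lemma 1(b), $|\Phi|\le e^{Ct}$ on $\Omega$. Lemma 2 now gives $|\Phi|_{d,J}\le Ct^{d+1/2}e^{-t/7}$. ∎

**Proof of Proposition 1:**

Let $k_d(x,y)=\partial_x^d\partial_y^dk(x,y)$. Then $k_d(x,x)$ is the maximum of $|p^{(d)}(x)|^2$ over $p\in\mathcal P_{K-1}$ with $\|p\|_\mu\le1$. By (18) it is at most $Ct^{2d+1}$ on $J$.

For a lower bound, fix $x\in J$ and let $R(y)=\sum_{1\le m\le t/4}(\zeta(y)/\zeta(x))^m$. Then $|R(y)|\le C\min(t,1+|x-y|^{-1})$, so $\|R\|_\mu^2\le Ct$. For large $t$ we also have $|R^{(d)}(x)|\ge ct^{d+1}$. By Lemma 3 with $\ell=0$, $\Pi R$ has these last two properties as well. Hence there is a constant $t_*$ such that

$$k_d(x,x)\ge ct^{2d+1}\qquad(x\in J,\ t\ge t_*). \tag{20}$$

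Since $k(x,x)\ge1$ always, the first part of (2) follows. Also $t_1\le C$, because $\rho_1^2$ is the sample variance of $(x-\mathrm i)^{-1}$ and $\mu$ is regular.

We next show that $t_{K+1}\le Ct$. Take $h\in\mathcal P_{K+1}$ with $h(\mathrm i)=1$ and $\|h\|_\nu=\rho_{K+1}$. The polynomial $(h-1)/(x-\mathrm i)$ lies in $\mathcal P_K$ and has $\nu$-norm at most 2. By Lemma 1(b), $|h|\le e^{Ct}$ on a fixed disc centered at $0$ that contains $\Omega$ and $2\mathrm i$. Since $h(\mathrm i)=1$, the two-constants theorem in the upper half of this disc gives $|h|_{0,J}\ge e^{-C_1t}$. Apply (17) with $T$ so large a multiple of $t$ that its last term is at most $e^{-2C_1t}/2$. This yields $e^{-2C_1t}\le Ct\rho_{K+1}^2$, so $t_{K+1}\le Ct$. In particular, (19) applies to $\mathcal P_{K+1}$.

Let $\theta=\rho_{K+1}/\rho_K$, and let $\phi$ be the real orthonormal polynomial of degree $K$ for $\mu$. The residuals in (1) for $K$ and $K+1$ differ by a multiple of $\phi$. Thus $H_K=A+\theta H_{K+1}$, where $A=a(x-\mathrm i)\phi$ and $|a|\le1$. On the real line, $\operatorname{Im}(A\overline{A'})=-|a|^2\phi^2\le0$. So on $J$, by (14),

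$$ct\le k(x,x)\le\theta\big(|H_{K+1}||H_K'|+|A||H_{K+1}'|\big).$$

Integrate over $J$, and use the Cauchy–Schwarz inequality and (19). The result is $ct\le C\theta t$. Hence $t_{K+1}-t_K=-\log\theta\le C$. ∎

**Lemma 4** *If Assumption 3 also holds and $t\le c_0n/(\log n)^3$, then $|H|_{\lambda,J}\le Ct^\lambda$ for each fixed $\lambda\ge0$.*

**Proof of Lemma 4:**

By (18) it suffices to take $\lambda=0$. Choose $J\Subset J_1\Subset J_2\Subset J_3$. Let $\tilde\nu$ be Lebesgue measure on $J_3$ and equal to $\nu$ elsewhere. Define $\tilde H,\tilde N,\tilde\rho$ from the measure $(1+x^2)\tilde\nu$, which is regular.

Use (19) on $J_3$ in both directions, with $T$ so large that $Ce^{-2T}\le1/2$. This gives $c\|h\|_\nu\le\|h\|_{\tilde\nu}\le C\|h\|_\nu$ on $\mathcal P_K$. In particular $\rho\le C\tilde\rho$.

*Step 1: $\tilde H$ is bounded.* For nonreal $z$, let

$$\psi(z)=\int\frac{(y+\mathrm i)\tilde H(y)}{y-z}\,d\tilde\nu(y).$$

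By (12), $\int p(y)(y+\mathrm i)\tilde H(y)\,d\tilde\nu=0$ for $p\in\mathcal P_{K-1}$. Taking $p(y)=(\tilde H^\#(y)-\tilde H^\#(z))/(y-z)$ gives

$$\tilde H^\#(z)\psi(z)=\int\frac{(y+\mathrm i)|\tilde H(y)|^2}{y-z}\,d\tilde\nu(y).$$

Hence $|\psi|+|\tilde H^\#\psi|\le C/|\operatorname{Im}z|$ for bounded $z$.

By the Plemelj formula, $\psi$ continues from the upper half-plane across the interior of $J_3$. The continuation $\psi_+$ equals $\psi+2\pi\mathrm i(z+\mathrm i)\tilde H$ in the lower half-plane. Let $W=\psi_+\psi_+^\#$. In the upper half-plane,

$$W=\psi\psi^\#-2\pi\mathrm i(z-\mathrm i)\tilde H^\#\psi.$$

So $|W|\le C/|\operatorname{Im}z|^2$ there for bounded $z$. The same bound holds in the lower half-plane, because $W=W^\#$.

Let $[a,b]\Subset J_3$. On the circle with diameter $[a,b]$ we have $|z-a||z-b|=(b-a)|\operatorname{Im}z|$. By the maximum principle, $|(z-a)^2(z-b)^2W|\le C$ inside the circle. Thus $|\psi_+|^2=W\le C$ on any fixed compact subinterval of $(a,b)$. The same argument bounds the continuation $\psi_-$ from below. Since $\psi_+-\psi_-=2\pi\mathrm i(x+\mathrm i)\tilde H$, we conclude that $|\tilde H|\le C$ on a neighborhood of $J_2$. By (18), $|\tilde H'|\le Ct$ on $J_2$.

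For $x\in J_2$, (13) and (14) now give

$$|\tilde N(x,y)|\le C|\tilde H(y)|\big(1+|x-y|^{-1}\big),\qquad y\in\mathbb R, \tag{21}$$

$$|\tilde N(x,y)|+t^{-1}|\partial_y\tilde N(x,y)|\le\frac{Ct}{1+t|x-y|},\qquad y\in J_2. \tag{22}$$

When $|x-y|\le1/t$, (22) follows instead from (18), since $\|\tilde N(x,\cdot)\|_{\tilde\nu}^2=\tilde N(x,x)\le Ct$.

*Step 2: comparison.* Let $f_1(x)=f(x)/(1+x^2)$. By (12) and (13), $\int\tilde N(x,y)H(y)\,d\nu(y)=(\rho/\tilde\rho)\tilde H(x)$. Together with the reproducing property of $\tilde N$, this gives

$$f_1(x)H(x)=\frac\rho{\tilde\rho}\tilde H(x)+\int\tilde N(x,y)H(y)\,\{f_1(x)\,d\tilde\nu(y)-d\nu(y)\}. \tag{23}$$

Let $x$ maximize $|H(x)|\operatorname{dist}(x,\partial J_1)$ over $J_1$. Put $D=\operatorname{dist}(x,\partial J_1)$ and $M=1+D|H(x)|$. For $|y-x|\le D/2$ we have $|H(y)|\le2M/D$. By (17) and $\|H\|_\nu=1$, it follows that $|H'(y)|\le CtM/D$ for $|y-x|\le D/4$.

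Let $U=[x-\eta D,x+\eta D]$ with $\eta\le1/4$. By (21) and the Cauchy–Schwarz inequality, the complement of $U$ contributes at most $C/(\eta D)$ to the integral in (23). On $U$ the measure in braces is

$$(f_1(x)-f_1(y))\,dy+(1+y^2)^{-1}d(F-\mu)(y).$$

By (22), the first part contributes at most $C(M/D)\int_0^{\eta D}(\omega(v)+v)v^{-1}dv$.

For the second part, cut $U$ at the points $x+m/t$, $m\in\mathbb Z$. On the $m$th cell, the supremum and the total variation of $\tilde N(x,y)H(y)/(1+y^2)$ are at most $C(M/D)\,t/(1+|m|)$. By (11), $|(F-\mu)(B)|\le C(\log n/(nt))^{1/2}$ for every subinterval $B$ of a cell. Integrating by parts on each cell and summing, the contribution is at most

$$C(M/D)(t\log n/n)^{1/2}L(t)\le Cc_0^{1/2}M/D.$$

Multiply (23) by $D/f_1(x)$, and take $\eta$ and $c_0$ small. We obtain $M\le C/\eta+M/2$. So $M\le C$, and $|H|\le C$ on $J$. ∎

Let $\bar\Pi$ be the average of the projections in (7), and let $\bar k$ be its kernel.

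**Lemma 5** *Let $J\Subset J'$, and let $g$ be any function. Under the conditions of Lemma 4,*

$$|\Pi g|_{d,J}\le Ct^d\big(L(t)|g|_{0,J'}+\|g\|_\mu\big). \tag{24}$$

*Under Assumption 2 alone, for $1\le\tau\le c_0n/\log n$,*

$$|\bar\Pi g|_{d,J}\le C\tau^d\big(|g|_{0,J'}+\|g\|_\mu\big). \tag{25}$$

**Proof of Lemma 5:**

Both operators are contractions in $L_2(\mu)$. By (18), used with an intermediate interval, it suffices to take $d=0$. Fix $x\in J$.

By (2), (14) and Lemma 4, $|k(x,y)|\le Ct/(1+t|x-y|)$ for $y\in J'$, and $|k(x,y)|\le C|H(y)|(1+y^2)^{-1/2}$ for $y\notin J'$. Therefore

$$\int_{J'}|k(x,y)|\,d\mu(y)\le CL(t),\qquad\int_{\mathbb R\setminus J'}k(x,y)^2d\mu(y)\le C.$$

This proves (24).

For (25), write $G_m=H_{K(m)}$. For $m\le m'$, (12) and Proposition 1 give

$$0<\int G_m\overline{G_{m'}}\,d\nu=\rho_{K(m')}/\rho_{K(m)}\le Ce^{m-m'}.$$

The Gram matrix of the $G_m$ thus has bounded row sums, so its norm is at most $C$. Let

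$$h=\sum_{m=\tau+1}^{2\tau}\overline{G_m(x)}\,G_m.$$

By the Gram bound and (18),

$$\|h\|_\nu^2\le C\sum_m|G_m(x)|^2=Ch(x)\le C\tau^{1/2}\|h\|_\nu.$$

Hence $\|h\|_\nu^2\le C\tau$. By (14), $\tau|x-y||\bar k(x,y)|\le|h(y)|$. By (2), $\|\bar k(x,\cdot)\|_\mu^2\le C\tau$. With $V(y)=1+\tau^2(x-y)^2/(1+y^2)$, these bounds give $\int\bar k(x,y)^2V(y)\,d\mu(y)\le C\tau$. Consequently

$$|\bar\Pi g(x)|^2\le C\tau\int\frac{|g|^2}V\,d\mu\le C\big(|g|_{0,J'}^2+\tau^{-1}\|g\|_\mu^2\big).$$

This proves (25). ∎

**Lemma 6** *Let $S_K(x)=n^{-1}\sum_jk(x,x_j)\varepsilon_j$. Under Assumptions 1 and 2, $E_X|S_K|_{d,J}\le Ct^dv_n(t)$.*

**Proof of Lemma 6:**

Let $J\Subset J'$. By (14), the observations outside $J'$ contribute $\operatorname{Im}(HZ)$, where

$$Z(x)=n^{-1}\sum_{x_j\notin J'}\frac{\overline{H(x_j)}\,\varepsilon_j}{x_j-x}.$$

Since $\|H\|_\nu=1$, we have $E_X|Z^{(\lambda)}(x)|^2\le C/n$ for $x\in J$ and $\lambda\le d+1$. Hence $E_X|Z|_{d,J}\le Cn^{-1/2}$. By (18), $E_X|HZ|_{d,J}\le Ct^d(t/n)^{1/2}$.

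Let $S$ be the contribution of the observations in $J'$, and fix $\lambda\le d$. By (18), $\|\partial_x^\lambda k(x,\cdot)\|_\mu^2\le Ct^{2\lambda+1}$ and $|\partial_x^\lambda k(x,y)|\le Ct^{\lambda+1}$ for $x\in J$ and $y\in J'$.

We use Lemma 8 of Chernozhukov et al. (2015). It states that for independent centered vectors $\xi_j\in\mathbb R^Q$ with $Q\ge2$,

$$E\max_m\Big|\sum_j\xi_{jm}\Big|\le C\Big(\log Q\cdot\max_m\sum_jE\xi_{jm}^2\Big)^{1/2}+C\log Q\,\Big(E\max_{j,m}\xi_{jm}^2\Big)^{1/2}.$$

Take a grid in $J$ with mesh at most $t^{-2}$ and at most $Ct^2$ points. Since $E_X\max_j\varepsilon_j^2\le Cn^{2/q}$, the expected maximum of $|S^{(\lambda)}|$ on the grid is at most $Ct^\lambda v_n(t)$. Between grid points, $S^{(\lambda)}$ varies by at most $t^{-1}(\int_J|S^{(\lambda+1)}|^2dx)^{1/2}$. The expectation of this is at most $Ct^\lambda(t/n)^{1/2}$. ∎

**Proof of Theorems 1 and 3:**

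We have $\hat g_K-g_0=(\Pi g_0-g_0)+S_K$. Lemma 6 bounds $S_K$. By Proposition 1 and the triangle inequality, it also bounds the average of the $S_{K(m)}$. For the bias we may assume that $\|g_0\|_{s,\ell}=1$.

If $K\le2\ell$, then $t\le C$ by Proposition 1, and (18) bounds the bias by $CM_\ell$, as required. So let $K>2\ell$.

Take a de la Vallée Poussin mean, of degree at most $t/4$, of the periodic function that defines $\|g_0\|_{s,\ell}$. Its coefficients are bounded by 1. By Jackson's theorem, it approximates derivatives of order $\lambda<s$ within $Ct^{\lambda-s}$. Since $\zeta(\tan(\theta/2))=-e^{\mathrm i\theta}$, multiplying it by $(1+x^2)^\ell$ gives a function $R$ as in Lemma 3 with

$$|g_0-R|_{\lambda,J'}\le Ct^{\lambda-s}\quad(\lambda\le d),\qquad\|g_0-R\|_\mu\le CM_\ell t^{-s}.$$

Now write

$$\Pi g_0-g_0=\Pi(g_0-R)+(\Pi R-R)+(R-g_0).$$

Lemma 3 and (24) give (4). For (8), construct $R$ with $\tau$ in place of $t$, apply Lemma 3 to each $K(m)$, and use (25). If $K(\tau+1)\le2\ell$, then $\tau\le C$ and (18) again suffices.

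Finally, $M_\ell=O_P(1)$ by Assumption 4. If $q>2+1/s$, the second term of $v_n$ is negligible at both stated choices of $\tau$. The rates follow from Proposition 1, since $(\tau_n\log n/n)^{1/2}=\tau_n^{-s}\log n$ and $b_n=\tau_n^{d-s}\log n$. ∎

**Proof of Theorem 2:**

Let $\mathcal R_K$ be the left side of (6). Taking $g_0=0$ shows that $\mathcal R_K\ge E_X|S_K|_{d,J}$. By Jensen's inequality, $\mathcal R_K\ge|\Pi g-g|_{d,J}$ whenever $\|g\|_{s,0}\le1$. We distinguish three cases, enlarging $t_*$ when necessary.

*Case 1: $K\ge K(\tau_n)$.* Given the regressors, $S_K$ equals $S_{K(\tau_n)}$ plus an independent centered process. By Jensen's inequality it suffices to bound $E_X|S_K|_{d,J}$ from below for $K=K(\tau_n)$, so that $t\asymp\tau_n$.

The Gaussian process $S_K^{(d)}$ has covariance $k_d(x,y)/n$. By (14) and Lemma 4, $|k_d(x,y)|\le Ct^{2d}/|x-y|$ for $x,y\in J$ with $|x-y|\ge1/t$. In view of (20), there are at least $ct$ points of $J$, spaced by a large multiple of $1/t$, between any two of which the increment has variance at least $ct^{2d+1}/n$. Sudakov's inequality gives

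$$\mathcal R_K\ge ct^d(t\log t/n)^{1/2}\ge cb_n.$$

*Case 2: $t_*\le t<\tau_n$.* Let $J\Subset J'\Subset J''$. By (2) and (14), $ct\le|H||H'|$ on $J$. Lemma 4 then gives $|H|\ge c$ and $|H'|\ge ct$ there. So there is a point $x_0\in J$ with $|H^{(d)}(x_0)|\ge ct^d$. For $d\ge2$ this uses the Landau–Kolmogorov inequality on $J$,

$$\sup|H'|\le C\sup|H|+C(\sup|H|)^{1-1/d}(\sup|H^{(d)}|)^{1/d}.$$

Put $a=t^{-d}H^{(d)}(x_0)$, and write $a\overline{H(y)}=v(y)+\mathrm iu(y)$ with real polynomials $u$ and $v$. Their derivatives of order $\lambda$ are $O(t^\lambda)$ on $J''$. By (14),

$$vu'-uv'=|a|^2k(y,y)\ge ct\quad\text{on }J'.$$

Hence $|u|+|u'|/t\ge c$ on $J'$. Apply (17) to $u$. Since $u$ is bounded on $J''$, the part of the integral at distance more than $C_1/t$ can be absorbed when $C_1$ is a large constant. Therefore

$$\int_{|y'-y|\le C_1/t}u(y')^2d\mu(y')\ge c/t,\qquad y\in J'. \tag{26}$$

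Let $r>0$ be such that $J'$ contains the $2r$-neighborhood of $J$. Choose a smooth $\chi$ with values in $[0,1]$ that is supported in $[x_0+1/t,x_0+2r]$, equals 1 on $[x_0+2/t,x_0+r]$, and satisfies $|\chi^{(\lambda)}|\le Ct^\lambda$. For a small constant $c_1$, the function $g=c_1t^{-s}\chi u$ has $\|g\|_{s,0}\le1$, and it vanishes near $x_0$.

On the support of $\chi$, (14) gives

$$\partial_x^dk(x_0,y)=\frac{t^du(y)}{y-x_0}+O\Big(\frac{t^{d-1}}{(y-x_0)^2}\Big).$$

Summing (26) over disjoint intervals in $[x_0+2/t,x_0+r]$, we obtain

$$(\Pi g)^{(d)}(x_0)=c_1t^{d-s}\Big\{\int\frac{\chi u^2}{y-x_0}\,d\mu+O(1)\Big\}\ge ct^{d-s}\log t.$$

Since $t^{d-s}\log t$ decreases for $t\ge t_*$, this is at least $cb_n$.

*Case 3: $t<t_*$.* Let $g$ be a fixed smooth bump in $J$ of width $\eta$, with $\|g\|_{s,0}=1$. By (18), $|\Pi g|_{0,J}\le C(t_*\eta)^{1/2}|g|_{0,J}$. For a small fixed $\eta$ this gives $\mathcal R_K\ge|g|_{0,J}/2\ge c$. ∎

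**Proof of Theorems 4 and 5:**

The upper bound in (9) follows from Proposition 1 by induction. For the lower bound, let $T_K$ be the Chebyshev polynomial, and use $h(x)=T_K(x/a_n)/T_K(\mathrm i/a_n)$ in the minimum that defines $\rho_K$. This gives $1/\rho_K\ge\sinh v$, where $v=K\operatorname{arsinh}(1/a_n)\ge K/(2a_n)$. Hence $t_K\ge\max(1,1+\log\sinh v)\ge v$. Theorem 4 follows from (4) and (9).

For Theorem 5, let $J\Subset J'$ and $\eta>0$. Smooth compactly supported functions are dense in $L_2(F)$. Using a cutoff supported in $I$, we can therefore find a compactly supported Hölder function $g$ that equals $g_0$ on $J'$ and satisfies $E(g(x_j)-g_0(x_j))^2\le\eta^2$. On $J$,

$$\hat g_K-g_0=(\Pi g-g+S_K)+\Pi(g_0-g).$$

The first term is uniformly $o_P(1)$, by (4) with $\ell=d=0$. By (24), with probability tending to one the second is at most $C\|g_0-g\|_\mu$, whose expectation is at most $C\eta$. Since $\eta$ is arbitrary, the result follows. ∎
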